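# Near-Minimax Tests of Invariance from Random Transformations Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of invariance is *group-agnostic* if it uses the group only by applying Haar-random transformations to points. Known guarantees for such tests against worst-case asymmetry require enough data to learn the distribution. We construct a group-agnostic test that nearly matches the best test designed with full knowledge of the group action and the discrepancy. It loses a polylogarithmic factor in sample size and a constant factor in separation, and it uses $O(1)$ transformations per observation on average. On finite alphabets, this holds simultaneously for every group action and every regular label-invariant discrepancy, including all symmetric norms, squared Hellinger distance and Jensen–Shannon divergence. On compact doubling spaces, it holds for every compact group of isometries and for the 1-Wasserstein and Hölder metrics, with constants depending on the doubling constant. The test allocates its transformations adaptively, and a fixed allocation is provably worse. For two-orbit actions on $K$ symbols, at constant total variation separation, our test needs $\widetilde O(\sqrt K)$ observations. Any group-agnostic test that just transforms each observation a constant number of times needs $\Omega(K^{2/3})$.

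## 1. Introduction

Symmetry assumptions save data when they are right and introduce bias when they are wrong, so they should be checked. The groups involved are often easy to sample and hard to analyze. Randomly relabeling a graph is trivial, but recognizing that two graphs share an orbit is the graph isomorphism problem. A general method for checking symmetry should therefore ask for no more than random transformations.

Soleymani et al. (2026) gave such a method for the following problem.

> **Input.** Independent observations from an unknown law $\mu$ on $\mathcal X$, a compact group $G$ acting on $\mathcal X$, a discrepancy $D$, and a separation $\epsilon>0$.
>
> **Output.** A decision between
> $$\mathrm H_0:\ g\mu=\mu\ \text{ for all } g\in G,\qquad \mathrm H_1:\ \sup_{g\in G}D(\mu,g\mu)\ge\epsilon. \tag{1}$$

For invariant pseudometrics, they proved that a Haar-random element reveals half of the worst-case asymmetry with probability at least $1/2$. Their test applies a few random elements to the whole sample, and it succeeds once the sample is large enough to learn $\mu$ in $D$. Testing is often much cheaper than learning. This leaves a basic question about the approach: *how much statistical power is lost by treating the group as a black box?*

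There are two reasons to expect a large loss. The first concerns the group. A tailored test can compare the count at a point with the average over its entire orbit, and it can discount orbits that contribute mostly noise. A few random translates appear to reveal neither quantity. The second concerns the discrepancy. Different discrepancies have different hardest alternatives, and their optimal tests are usually designed one at a time.

We show that the combined loss is at most polylogarithmic in two broad settings. Let $n^*(G,D,\epsilon)$ be the minimax sample complexity of (1) when the action and the discrepancy are known and computation is unlimited.

**Theorem 1.1** (Informal version of Theorems 3.3 and 3.4). *There is a test that knows neither $G$ nor $D$, applies $O(1)$ Haar-random transformations per observation on average, and solves (1) with*
$$n^*(G,D,c\epsilon)\times(\text{a polylogarithmic factor})$$
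*observations in each of the following settings.*

1. *$\mathcal X$ is finite, the action is arbitrary, and $D$ is a regular label-invariant discrepancy. The constant $c$ depends only on the regularity constant of $D$.*
2. *$\mathcal X$ is a compact doubling space, $G$ acts by isometries, and $D$ is $W_1$ or a Hölder integral probability metric of fixed order at most one. The constant $c$ depends only on the doubling constant.*

The comparison is with the optimum for the particular action at hand, however uneven its orbits are.

**General recipe.** Compare the data with a Haar-randomized sample twice, and record where the two comparisons deviate in the same direction. Only locations that occur repeatedly can contribute. Explore the orbits of those locations, and no others, until their translates have met enough points of a reference sample or have stopped producing new points. Group the locations by the outcome, and run sign tests within each group.

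The recipe is cheap because two effects cancel. Under the null, a location with expected count $q\ll1$ occurs repeatedly with probability about $q^2$, and exploring it costs about $1/q$ transformations. The total cost is therefore about $\sum q$, which is the sample size.

To prove optimality, we turn any failure of this test into a lower bound against all tests. If the test misses an asymmetry, the deviations of $\mu$ from its orbit average satisfy a family of moment inequalities. These inequalities allow an adversary to replant the deviations where no test can find them from a slightly smaller sample. We never need a formula for $n^*$.

## 2. Background

Let $(\mathcal X,\rho)$ be a compact metric space with closed balls $B(x,h)$. A compact group $G$ acts on it continuously by isometries. Finite alphabets carry the discrete metric. Write $\sigma_x$ for the law of $gx$ when $g$ is Haar-random, and let $\mu^G=\int\sigma_x\,d\mu(x)$.

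A **probe** at $x$ returns an independent draw from $\sigma_x$. A test is **group-agnostic** if probes are its only access to $G$.

The benchmark $n^*(G,D,\epsilon)$ is the least positive number of observations with which some randomized test solves (1) with both errors at most $1/3$. That test may depend arbitrarily on the action, $D$ and $\epsilon$.

The space has doubling constant $\kappa$ if every ball is covered by $\kappa$ balls of half its radius. A norm is *symmetric* if it is unchanged by permutations and sign changes of coordinates. Such a norm is monotone in the absolute values of the coordinates. We write $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over products, and $\mathrm{TV}\le\mathrm{Hel}$. The letters $c,C$ denote positive absolute constants unless a dependence is indicated.

## 3. Main Results

We begin with a limitation of the existing recipe. An **$r$-probe test** sees only
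$$(X_i,g_{i1}X_i,\dots,g_{ir}X_i)_{i\le N}.$$
The Haar elements are either all independent or shared across observations, with $g_{ij}=g_j$. The test of Soleymani et al. (2026) is of the second kind.

**Theorem 3.1** (Fixed allocations lose a polynomial factor). *For $A\subset[K]$, let $G_A=\mathrm{Sym}(A)\times\mathrm{Sym}([K]\setminus A)$. Let $K$ be sufficiently large and $1\le r\le K^{1/4}$. Suppose a single $r$-probe test solves (1) for every $G_A$, with $D=\mathrm{TV}$, $\epsilon=1/4$ and both errors at most $1/3$. Then*
$$N\ge c\,(K/r)^{2/3}.$$

The proof is in Section B.1. It applies to every statistic of the transformed sample. Our main theorems remove the loss by changing where the probes are spent.

**Definition 3.2.** A discrepancy on a finite alphabet is **$\lambda$-regular**, for $\lambda\ge1$, if it lies within a factor $\lambda$ of
$$\Big\|\Big(\psi\big(\mu(x),\nu(x)\big)\Big)_{x\in\mathcal X}\Big\|,\qquad \psi(a,b)=\varphi\Big(|a-b|,\frac{|a-b|}{a+b}\Big).$$
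Here $\|\cdot\|$ is a symmetric norm and $0/0=0$. The function $\varphi:[0,\infty)^2\to[0,\infty)$ is nondecreasing in both arguments and satisfies $\varphi(0,0)=0$ and $\varphi(2v,2w)\le\lambda\varphi(v,w)$.

The choice $\varphi(v,w)=v$ gives every symmetric norm, including total variation and all $\ell_p$ distances. The choice $\varphi(v,w)=vw$ with the $\ell_1$ norm gives squared Hellinger distance and Jensen–Shannon divergence. In all these cases $\lambda$ is an absolute constant.

**Theorem 3.3** (Finite alphabets). *There is a group-agnostic test whose only parameters are $N$ and $\delta\in(0,1/2)$, and which uses at most $N$ observations and $CN$ probes, with the following guarantees for every action on a finite set.*

1. *Its Type I error is at most $\delta$.*
2. *For every $\lambda$-regular $D$ and every $\epsilon>0$, its Type II error in (1) is at most $\delta$ whenever*
$$N\ge C\,n_*\log^7(2n_*)\log(1/\delta),\qquad n_*=n^*\Big(G,D,\frac{\epsilon}{2000\lambda^{16}}\Big).$$

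The overhead has no separate dependence on $|G|$ or $|\mathcal X|$.

For continuous data, let $\theta:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\theta(0)=0$. Define
$$D_\theta(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ |f(x)-f(y)|\le\theta(\rho(x,y))\text{ for all }x,y\Big\}.$$
The modulus $\theta(h)=h$ gives $W_1$, and $\theta(h)=h^s$ gives the Hölder metric of order $s\le1$.

**Theorem 3.4** (Compact groups of isometries). *Let $\mathcal X$ have diameter at most $1$ and doubling constant $\kappa$. There is a group-agnostic test, depending only on $(\mathcal X,\rho)$, $N$, $\delta\in(0,1/2)$ and a depth $J\ge1$, which uses at most $N$ observations and $CN$ probes, with the following guarantees for every compact group of isometries.*

1. *Its Type I error is at most $\delta$.*
2. *For every modulus $\theta$ and every $\epsilon>0$ with $\epsilon\ge100\,\theta(2^{-J})$, its Type II error for $D_\theta$ is at most $\delta$ whenever*
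$$N\ge C_\kappa\,n_*J^3\log^8(2Jn_*)\log(J/\delta),\qquad n_*=n^*(G,D_\theta,c_\kappa\epsilon).$$

For $W_1$, one takes $J=\lceil\log_2(100/\epsilon)\rceil$. We have not optimized the logarithmic exponents.

**Example: two orbits.** Under the alternative for $G_A$ in total variation, $\mathrm{TV}(\mu,\mu^G)\ge\epsilon/2$. Some orbit then has mass at least $\epsilon/4$ and a conditional law $\epsilon/4$-far from uniform. Uniformity on at most $K$ symbols is testable at separation $\eta$ with $O(\sqrt K/\eta^2)$ observations (Diakonikolas & Kane, 2016). Hence $n^*(G_A,\mathrm{TV},\epsilon)=O_\epsilon(\sqrt K)$, which gives Table 1.

| Test | Probes per observation | Observations |
|---|---|---|
| Plug-in guarantee of Soleymani et al. (2026) | $O(1)$ | $O(K)$ |
| Any $r$-probe test, $r\le K^{1/4}$ | $r$ | $\Omega((K/r)^{2/3})$ |
| Theorem 3.3 | $O(1)$ on average | $O(\sqrt K\log^7K)$ |

*Table 1. Two-orbit actions at constant total variation separation and constant error.*

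**Example: graphs and rotations.** For random graphs on a fixed vertex set, Theorem 3.3 tests exchangeability near-optimally using only random relabelings and equality checks between labeled graphs. Theorem 3.4 gives one test for all closed subgroups of $O(d)$ acting on a Euclidean ball, with constants depending on $d$.

### 3.1. The Adaptive Test

A **resolution** is a radius $h\ge0$ and a finite Borel partition of $\mathcal X$ into cells $E_x\subset B(x,h)$, indexed by their centers $x$. On a finite alphabet, we take $h=0$ and singleton cells.

Fix an integer $n\ge16$. Put $L=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large absolute constant, and $Q=10^4L^2n$. The **basic test** has four steps.

1. **Reference sample.** Take $\mathrm{Poi}(Ln)$ observations and probe each once. The outputs form a Poisson process $\Pi$ of intensity $Ln\mu^G$.

2. **Comparisons.** For each $i\le L^2$ and $l\in\{1,2,3\}$, take two fresh samples of independent $\mathrm{Poi}(n)$ sizes. Replace each point of the second by the output of a probe at that point. Let $\Delta_x^{i,l}$ be the first count in $E_x$ minus the second, and set
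$$W_x^i=\operatorname{sgn}\big(\Delta_x^{i,1}\Delta_x^{i,2}\big).$$
Call $x$ *active* if some $W_x^i\ne0$.

3. **Exploration.** For each active $x$, start with $F=\{x\}$ and probe $x$ repeatedly. Add an output to $F$ if its distance from $F$ exceeds $2h$. Let $\Pi(F)$ count the reference points in $\bigcup_{y\in F}B(y,h)$. After each probe, apply these rules.
   - If $|F|\ge2$ and $\Pi(F)\ge L$, stop with label **heavy $j$**, where $j=\lfloor\log_2(\Pi(F)/(L|F|))\rfloor$.
   - Otherwise, if at least $8|F|+L$ probes have been made, stop. The label is **discard** if $|F|=1$. It is **light $j$**, with $j=\lfloor\log_2|F|\rfloor$, if $|F|\ge2$.

   Reject if this step needs more than $Q$ probes in total.

4. **Sign tests.** For each heavy or light label $\ell$ and each integer $k\ge0$, compute
$$T_{\ell,k}=\sum_{i\le L^2}\ \sum_{x\text{ labeled }\ell}W_x^i\,\mathbf 1\{|\Delta_x^{i,3}|\ge k\}.$$
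Let $U_{\ell,k}$ be the number of nonzero terms. Reject if $T_{\ell,k}>\sqrt{LU_{\ell,k}}$ for some $(\ell,k)$. Otherwise accept.

If the Poisson sample sizes total more than $14L^2n$, the test simply accepts. This has probability below $0.01$. The basic test therefore always uses $O(L^2n)$ observations and probes.

### 3.2. A Moment Certificate

For each center, define
$$p_x=n\mu(E_x),\qquad q_x=n\mu^G(E_x),\qquad u_x=|p_x-q_x|,\qquad a_x=n\mu^G(B(x,h))\ge q_x.$$

**Proposition 3.5** (Validity). *The basic test rejects an invariant law with probability at most $0.03$.*

**Proposition 3.6** (Moment certificate). *Suppose the basic test accepts $\mu$ with probability greater than $1/4$. Then the centers can be partitioned into at most $CL$ classes, labeled heavy $j$, light $j$, discard or $\infty$, with the following properties.*

1. *If $x$ is heavy $j$, then $\operatorname{diam}(Gx)>2h$ and $2^{j-1}\le a_x<2^{j+2}$.*
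2. *If $x$ is light $j$, then $j\ge1$ and $a_x\le2^{1-j}$. Moreover, some $F\subset Gx$ with $2^j\le|F|<2^{j+1}$ has pairwise distances above $2h$ and satisfies $\sigma_x(\bigcup_{y\in F}B(y,2h))>1/2$.*
3. *If $x$ is discarded, then $\sigma_x(B(x,2h))>1/2$.*
4. *Every class $A$ other than the discarded class satisfies, with $\Lambda=CL^2$,*
$$\sum_{x\in A}u_x^k\le\Lambda^k\max\big\{1,\sqrt{H\alpha^k}\big\}\qquad\text{for all integers }k\ge2. \tag{2}$$
*For heavy $j$, $\alpha=2^{j+2}$ and $H=|A|$. For light $j$, $\alpha=2^{1-j}$ and $H=\sum_{x\in A}q_x/\alpha\le|A|$. For $\infty$, $\alpha=H=0$.*

### 3.3. Hiding a Certified Asymmetry

Let $Y$ be a finite set partitioned into blocks of size at least two. Let $(u_x)_{x\in A}$ be nonnegative numbers satisfying (2), with $|A|\le|Y|$, $H\le|Y|$ and $\Lambda\ge1$. Fix $t\ge\Lambda^2$.

Independently for each $y\in Y$, let $\xi_y$ equal each $x\in A$ with probability $1/(2|Y|)$, and equal $\varnothing$ otherwise. Set $u_\varnothing=0$ and $\bar u=\mathbb Eu_{\xi_y}$. We define random measures $\omega_0,\omega_1$ on $Y$ in one of two ways.

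- **Flat construction.** Set $\omega_1(y)=\alpha+u_{\xi_y}$ and $\omega_0(y)=\alpha+\bar u$.
- **Decoy construction.** Declare each block *loud*, independently, with probability $\zeta=H/(2t|Y|)$. On loud blocks, set $\omega_1(y)=\omega_0(y)=t\alpha+\bar u$. Elsewhere, set $\omega_1(y)=u_{\xi_y}$ and $\omega_0(y)=\bar u$.

In both constructions, $\omega_0$ is constant on blocks. Let $\mathbf P_i$ be the law of a Poisson process of intensity $\omega_i/t$, averaged over $\omega_i$.

**Proposition 3.7** (Indistinguishability). *For the flat construction,*
$$\mathrm{Hel}^2(\mathbf P_0,\mathbf P_1)\le C\Lambda^4/t^2.$$
*The same holds for the decoy construction if $\alpha|O|\le C'$ for every block $O$, with $C$ depending only on $C'$.*

Sections B.2 and B.3 prove the three propositions. Sections B.4 and B.5 show that the planted measure retains a constant fraction of the original asymmetry, which gives the main theorems.

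## 4. Conclusion

In the two settings studied here, complete knowledge of the group action and the discrepancy saves at most a polylogarithmic factor in observations, allowing a constant factor in separation. A linear number of random transformations suffices to achieve this. Spreading the same budget evenly over the sample can cost a polynomial factor.

Our results do not cover general kernel or VC-type metrics, or $W_p$ for $p>1$. It also remains open to determine the necessary logarithmic overhead and to remove the dependence on the doubling constant.

## A. Related Work

The worst-case formulation and the random-witness principle come from Soleymani et al. (2025, 2026). Chiu & Bloem-Reddy (2023) compare data with a Haar-randomized copy, as our second step does. Dobriban (2022) studies the power of randomization tests in signal-plus-noise models, Koning & Hemerik (2024) choose subgroups to improve power, and Cholaquidis et al. (2026) treat parameterized actions. We are not aware of an earlier test that competes with the minimax optimum of each action using only a linear number of probes.

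**Optimality across discrepancies.** The closest result is that of Blanc et al. (2025), whose uniformity test is instance-optimal up to polylogarithmic factors. Uniformity corresponds to a known transitive action. Their benchmark is finer than ours in that case, whereas we allow an unknown orbit partition and a composite null. For two-sample testing, an instance-by-instance guarantee of that strength is impossible (Acharya et al., 2012). Rates for individual discrete discrepancies appear in Chan et al. (2014), Diakonikolas & Kane (2016), and Daskalakis et al. (2018).

**Techniques.** Using a preliminary sample to control heavy symbols follows Diakonikolas & Kane (2016). Black & Ye (2025) study tradeoffs between samples and auxiliary queries for a different oracle, and repeated symbols are central there too. Masking a light signal with heavy symbols goes back to Batu et al. (2000) and Valiant (2011). Orthogonal expansions of Poisson mixtures are standard; see Wu & Yang (2020). Multiscale reductions for Wasserstein testing appear in Do Ba et al. (2011) and Deng et al. (2017), and Lee et al. (2026) study private Wasserstein testing on metric spaces.

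## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.1

Fix small constants $\gamma_0$ and then $\gamma\ll\gamma_0$. Put
$$n=\gamma(K/r)^{2/3},\qquad a=\gamma_0/r^2,$$
and suppose $N\le n$. All $o(1)$ terms refer to $K\to\infty$. Note that $n\ge\gamma\sqrt K$.

**The two experiments.** Choose $A$ uniformly among sets of size $\lceil n/a\rceil\le K/2$. Give each point of $A$ intensity $a$, and put $b=2n/|A^c|\le4n/K$.

Under the alternative, each point of $A^c$ has intensity $b$ or $0$ according to an independent fair coin. Under the null, each has intensity $b_0$, where
$$1-e^{-b_0}=(1-e^{-b})/2.$$
For large $K$, we have $b/3\le b_0\le b$. Observe a Poisson process with these intensities, together with $r$ translates of each observation.

With probability $1-o(1)$ there are at least $N$ observations. With probability $1-o(1)$ the normalized alternative has worst-case TV asymmetry at least $1/2-o(1)$, as one sees by swapping positive and zero intensities in $A^c$. The assumed test would thus distinguish the experiments with advantage $1/3-o(1)$. We show that their TV distance is below $1/4$.

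**Stars.** Let $Z_x$ be the multiplicity of $x$, and let $\Sigma=\{x:Z_x\ge1\}$. Cap $Z_x$ at $2$ on $A^c$. This changes either experiment with probability at most $Kb^3\le C\gamma^3$.

For shared transformations, the *star* of $x\in\Sigma$ is the list $(x,g_1x,\dots,g_rx)$. For independent transformations, it is $x$ followed by the translates of $\max(2,Z_x)$ copies of $x$, where we generate a second copy if necessary. Call $x$ *isolated* if $Z_x\le2$ and the entries of its star are distinct and occur in no other star. Call it a *double* if $Z_x=2$.

Let $\mathcal F$ consist of $A$, all stars, and the multiplicities that exceed $2$. By the choice of $b_0$, $\mathcal F$ has the same law in both experiments. Given $\mathcal F$, the remaining multiplicities are independent. On $A$, each equals $2$ with probability $a/(2+a)$.

On a side $O\in\{A,A^c\}$, the stars have $O(rn)$ entries in expectation. Given the multiplicities, any two entries coincide with probability at most $1/|O|$. So, given $Z_x=1$ or $Z_x=2$, the point $x\in O$ fails to be isolated with probability at most $Cr^2n/|O|$. Two facts follow.

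- With probability at least $1-C\gamma_0-o(1)$, the number $n_A$ of isolated points in $A$ is at least $n/4$.
- The expected number of non-isolated doubles in $A^c$ is at most $Kb^2\cdot Cr^2n/K\le C\gamma^3$.

**Reduction to one count.** Let $\mathcal I$ consist of all stars and the multiplicities of the non-isolated points. Let $M$ be the number of isolated doubles.

Both experiments are invariant under relabeling $[K]$. Exchanging two isolated stars entry by entry is a relabeling that fixes $\mathcal I$. Given $(\mathcal I,M)$, the isolated doubles are therefore a uniform $M$-subset of the isolated points, in both experiments. Stars and multiplicities determine the observed data, so it suffices to compare the laws of $(\mathcal I,M)$.

Couple $\mathcal F$ and the non-isolated multiplicities in $A$ identically. The two copies of $\mathcal I$ then agree except with probability $C\gamma^3$. Write $M=M_A+M_{A^c}$ according to sides. Given $\mathcal F$, the count $M_A$ is $\mathrm{Bin}(n_A,a/(2+a))$ and is independent of $(\mathcal I,M_{A^c})$.

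A unit shift changes a binomial law in TV by its largest atom, which is at most $C/\sqrt{na}$ when $n_A\ge n/4$. Also, $\mathbb EM_{A^c}\le Kb^2\le16n^2/K$ in both experiments. The total distance is thus at most
$$C\gamma_0+C\gamma^3+\frac{Cn^2}{K\sqrt{na}}+o(1)=C\gamma_0+C\gamma^3+C\gamma^{3/2}\gamma_0^{-1/2}+o(1)<\frac14.\qquad\square$$

### B.2. Proofs of Propositions 3.5 and 3.6

We analyze the test without the cap on the number of observations. The cap can only increase the acceptance probability, and by at most $0.01$. Constants in this section do not depend on $C_0$.

Imagine exploring every center, active or not, with its own sequence of probes, for at most $Q$ probes. These explorations are independent of the comparisons.

**Lemma B.1** (Exploration). *For each center $x$, outside an event of probability at most $CQe^{-L/16}$, the following hold. Any label returned satisfies the corresponding item 1–3 of Proposition 3.6. The number $\tau_x$ of probes needed to stop satisfies*
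$$\min(\tau_x,Q+1)\le2L+16/a_x.$$

*Proof.* Condition on the probe outputs, and continue building $F$ regardless of the stopping rules. The balls $B(y,h)$ around its successive points are disjoint translates of $B(x,h)$. Their reference counts are therefore independent $\mathrm{Poi}(La_x)$ variables.

Let $\Pi_m$ be the sum of the first $m$ counts. By Chernoff bounds, except with probability $CQe^{-L/16}$, every size $m\le Q+1$ that is reached satisfies
$$\tfrac12Lma_x\le\Pi_m\le2Lma_x\quad\text{if }ma_x\ge\tfrac12,\qquad \Pi_m<L\quad\text{if }ma_x<\tfrac12.$$
This proves item 1. It also shows that $|F|a_x<2$ whenever $|F|\ge2$ and the heavy rule does not apply. That gives the bound on $a_x$ in item 2. Moreover, an exploration that has not stopped after $i\le Q$ probes has $i<L+8\max(1,2/a_x)$, which gives the bound on $\tau_x$.

It remains to prove the covering statements. Suppose that after $i$ probes the $2h$-neighborhood of $F$ has $\sigma_x$-measure at most $1/2$. Then each of those probes had conditional probability at least $1/2$ of enlarging $F$. The second stopping rule requires $i\ge L$ and $|F|\le i/8$. The probability that it applies in this situation is at most
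$$\sum_{i\ge L}\mathbb P\big(\mathrm{Bin}(i,\tfrac12)\le i/8\big)\le Ce^{-L/4}.\qquad\square$$

Call $x$ *bad* if its exceptional event occurs. Since $\mathbb P(\Delta_x^{i,l}\ne0)\le p_x+q_x$,
$$\mathbb P(x\text{ active})\le\min\{1,L^2(p_x+q_x)^2\}\le L(p_x+q_x). \tag{3}$$
Hence the probability that some active center is bad is at most $2Ln\cdot CQe^{-L/16}\le0.01$, for $C_0$ large.

**Proof of Proposition 3.5.** Under the null, $p_x=q_x\le a_x$. By (3),
$$\mathbb E\sum_{x\text{ active}}(2L+16/a_x)\le4L^2n+64L^2n.$$
By Markov's inequality and Lemma B.1, the probe budget is exceeded with probability at most $0.02$.

Condition on the explorations, all $|W_x^i|$ and all $\Delta_x^{i,3}$. The nonzero $W_x^i$ are independent fair signs, because the $\Delta_x^{i,1}$ are independent and symmetric. Each sign test rejects with probability at most $e^{-L/2}$, by Hoeffding's inequality.

For a fixed label, the sets of terms are nested in $k$. The number of distinct nonempty tests is thus at most the number of nonzero $W_x^i$, whose mean is at most $2L^2n$. Finally, $2L^2ne^{-L/2}\le0.01$. $\square$

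**Lemma B.2** (Agreement of signs). *Let $\Delta,\Delta'$ be independent differences of independent $\mathrm{Poi}(p)$ and $\mathrm{Poi}(q)$ variables. Put $u=|p-q|$ and $W=\operatorname{sgn}(\Delta\Delta')$. Then*
$$\mathbb EW\ge c\min\Big\{1,\frac{u^2}{1+q}\Big\},\qquad \tfrac14\min(1,u)^2\le\mathbb E|W|\le\min(1,p+q)^2.$$

*Proof.* Up to sign, $\Delta=\Delta_0+Z$, where $Z\sim\mathrm{Poi}(u)$ is independent of $\Delta_0$. The variable $\Delta_0$ is symmetric and has variance at most $2q$. Its law is log-concave, hence unimodal.

Let $m=\lceil2\sqrt{1+q}\rceil$. Chebyshev's inequality gives $\mathbb P(|\Delta_0|<m)\ge1/2$. Unimodality then gives $\mathbb P(|\Delta_0|<i)\ge i/(4m)$ for integers $0\le i\le m$. Therefore
$$|\mathbb E\operatorname{sgn}\Delta|\ge\mathbb P(|\Delta_0|<Z)\ge\tfrac14\mathbb E\min(1,Z/m)\ge\tfrac14\big(1-\mathbb Ee^{-Z/m}\big)\ge\tfrac14\big(1-e^{-u/(2m)}\big).$$
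Squaring proves the first claim. For the second, use $\mathbb P(\Delta=0)\le\max_i\mathbb P(Z=i)\le e^{-\min(1,u)}$ and $\mathbb P(\Delta\ne0)\le p+q$. $\square$

**Proof of Proposition 3.6.** Give the label $\infty$ to centers that are bad or do not stop within $Q$ probes. Items 1–3 now hold for all centers. Every heavy ratio $\Pi(F)/(L|F|)$ lies in $[1/(Q+1),2n]$, and every light set has at most $Q+1$ points. There are thus at most $CL$ labels.

If the test accepts and no active center is bad, then no $\infty$-center is active and no sign test rejects. Fix a realization of the explorations for which this last event has conditional probability at least $1/5$. The comparisons retain their original law.

For the $\infty$-class, independence gives $\exp(-L^2\sum_x\mathbb E|W_x^1|)\ge1/5$. By Lemma B.2, $\sum_x\min(1,u_x)^2\le8/L^2<1$. This proves (2) for that class.

Now fix a heavy or light class $A$. On it, $q_x\le\alpha$ and $\sum_Aq_x\le H\alpha$. Dropping round indices, define
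$$S_k=\sum_{x\in A}\mathbb EW_x\ \mathbb P(|\Delta_x|\ge k),\qquad V_k=\sum_{x\in A}\mathbb E|W_x|\ \mathbb P(|\Delta_x|\ge k).$$
All terms are nonnegative. The corresponding statistic $T$ has mean $L^2S_k$ and variance at most $L^2V_k$, while $\mathbb EU=L^2V_k$.

If $S_k^2>400V_k/L$, Chebyshev's and Markov's inequalities give $T>L^2S_k/2$ and $U\le100L^2V_k$ with probability at least $0.98$. The test then rejects, contrary to our choice of explorations. Hence
$$S_k^2\le400V_k/L\qquad\text{for all }k\ge0. \tag{4}$$

Put $s=\sqrt{1+\alpha}$. Call $x$ *weak* if $u_x<\min(q_x,s)$. For every other $x$, Lemma B.2 gives $\mathbb E|W_x|\le C\,\mathbb EW_x$. Let $V_k'$ be the contribution of weak centers to $V_k$. Then $V_k\le CS_k+V_k'$, so (4) yields
$$S_k\le C\big(1/L+\sqrt{V_k'}\big). \tag{5}$$

*The largest deviation.* For weak $x$, the Poisson moment generating function gives
$$\log\mathbb Ee^{\pm\Delta_x/s}\le u_x/s+(p_x+q_x)/s^2\le4.$$
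With $k_*=\lceil Ls\rceil$, it follows that $V_{k_*}'\le Cne^{-L}$. A center with $u_x\ge2k_*$ would contribute at least an absolute constant to $S_{k_*}$, by Lemma B.2 and Chebyshev's inequality. This contradicts (5) when $C_0$ is large. Thus
$$\max_{x\in A}u_x\le4Ls. \tag{6}$$

*The case $\alpha>1$.* The class is heavy, so $V_0\le H$. By (4) and Lemma B.2,
$$\sum_A\min(1,u_x/s)^2\le C\sqrt H.$$
With (6), this gives $\sum_Au_x^k\le C(4Ls)^k\sqrt H$. Since $s^2\le2\alpha$, we obtain (2).

*The case $\alpha\le1$.* Let $2\le k\le L$. Of the two Poisson variables defining $\Delta_x$, the one with smaller mean vanishes with probability at least $1/e$. The other has mean at least $u_x$. Hence
$$\mathbb P(|\Delta_x|\ge k-2)\ge\frac{\min(1,u_x)^{k-2}}{e^2(k-2)!},\qquad S_{k-2}\ge cL^{-k}\sum_A\min(1,u_x)^k.$$
On the other hand, $\mathbb P(\mathrm{Poi}(v)\ge i)\le v^i$ gives
$$V_{k-2}'\le\sum_A(3q_x)^k\le3^kH\alpha^k.$$
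Equations (5) and (6) now imply
$$\sum_Au_x^k\le C(6L^2)^k\big(1+\sqrt{3^kH\alpha^k}\big).$$
For $k>L$, use instead $\sum_Au_x^k\le2n(6L)^{k-1}\le(6eL)^k$. Both bounds imply (2). $\square$

### B.3. Proof of Proposition 3.7

For a positive probability mass function $\nu$, write $\langle f,f'\rangle_\nu=\sum ff'/\nu$. If $P-P'=f+e$ and $P'\ge\zeta\nu$, then
$$\mathrm{Hel}^2(P,P')\le4\|f\|_\nu^2/\zeta+2\|e\|_1. \tag{7}$$
Indeed, each summand is at most both $(f+e)^2/P'$ and $|f+e|$. Use the first bound where $|f|>|e|$ and the second elsewhere.

Let $\pi_\beta$ be the Poisson mass function with mean $\beta$, and let $\pi_\beta^{(k)}$ be its $k$th derivative in $\beta$. Differentiation acts as a finite difference, so $\|\pi_\beta^{(k)}\|_1\le2^k$. For $\beta>0$, differentiating $\langle\pi_a,\pi_b\rangle_{\pi_\beta}=\exp((a-\beta)(b-\beta)/\beta)$ gives
$$\langle\pi_\beta^{(k)},\pi_\beta^{(l)}\rangle_{\pi_\beta}=\mathbf 1_{k=l}\,k!/\beta^k. \tag{8}$$

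Take $\beta=(\alpha+\bar u)/t$ in the flat construction and $\beta=\bar u/t$ in the decoy construction. At a point outside the loud blocks, the null count has law $\pi_\beta$. The alternative count has law
$$\pi_\beta+\sum_{k\ge2}\frac{m_k}{k!}\pi_\beta^{(k)},\qquad m_k=\mathbb E\Big(\frac{u_\xi-\bar u}{t}\Big)^k,\qquad |m_k|\le\frac{2\,\mathbb Eu_\xi^k}{t^k}=\frac{\sum_Au_x^k}{|Y|t^k}.$$
Let $f$ collect the terms of the sum with $H\alpha^k\ge1$, and let $e$ collect the rest. By (2),
$$\|e\|_1\le C(\Lambda/t)^2/|Y|. \tag{9}$$
If $H\alpha=0$, then $f=0$, and (9) proves the claim. Assume $H\alpha>0$.

**Flat construction.** By (2), (8) and $\beta\ge\alpha/t$,
$$\|f\|_{\pi_\beta}^2\le\frac H{|Y|^2}\sum_{k\ge2}\frac{(\Lambda^2/t)^k}{k!}\le\frac{\Lambda^4}{t^2|Y|}.$$
Apply (7) with $\nu=P'=\pi_\beta$, and sum over the independent coordinates.

**Decoy construction.** Put $\nu=\pi_{\beta+\alpha}$, the law of a count in a loud block. Expanding $\pi_\beta^{(k)}$ around $\beta+\alpha$ and using (8),
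$$\|\pi_\beta^{(k)}\|_\nu^2=\sum_{i\ge0}\frac{\alpha^{2i}(k+i)!}{(i!)^2(\beta+\alpha)^{k+i}}\le\frac{2^kk!\exp(2\alpha)}{\alpha^k}.$$
Since $\alpha\le C'$, the triangle inequality gives
$$\|f\|_\nu\le C(\Lambda/t)^2\sqrt H/|Y|. \tag{10}$$

Consider a block of size $m$. Its null law dominates $\zeta\nu^{\otimes m}$. The difference between its two laws is
$$(1-\zeta)\big[(\pi_\beta+f+e)^{\otimes m}-\pi_\beta^{\otimes m}\big].$$
By telescoping, removing $e$ changes this in $\ell_1$ by at most $m\|e\|_1(1+\|e\|_1)^m\le Cm\|e\|_1$.

Put $z=m\|f\|_\nu^2$, which is at most $C$ by (10). Decompose $f=v\pi_\beta+f_\perp$ orthogonally for $\langle\cdot,\cdot\rangle_\nu$. We have
$$1\le\|\pi_\beta\|_\nu^2\le\exp(\alpha),\qquad \|\pi_\beta-\nu\|_\nu^2\le C\alpha,\qquad \langle f,\nu\rangle_\nu=0.$$
Hence $v^2\le C\alpha\|f\|_\nu^2$. As $m\alpha\le C'$, this gives $m^2v^2\le Cz$. With $b=(1+v)^2\|\pi_\beta\|_\nu^2$, orthogonality yields
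$$\big\|(\pi_\beta+f)^{\otimes m}-\pi_\beta^{\otimes m}\big\|_{\nu^{\otimes m}}^2=\big((1+v)^m-1\big)^2\|\pi_\beta\|_\nu^{2m}+\big[(b+\|f_\perp\|_\nu^2)^m-b^m\big].$$
The first term is at most $(\exp(m|v|)-1)^2\exp(m\alpha)\le Cz$. The second is at most $z\exp(2m|v|+m\alpha+z)\le Cz$.

Apply (7) and sum over the independent blocks:
$$\mathrm{Hel}^2(\mathbf P_0,\mathbf P_1)\le C|Y|\big(\|f\|_\nu^2/\zeta+\|e\|_1\big)\le C\big(\Lambda^4/t^3+\Lambda^2/t^2\big)\le C\Lambda^4/t^2.\qquad\square$$

### B.4. Proof of Theorem 3.3

We first record two facts used for both main theorems.

**Lemma B.3** (Exposure). *In Section 3.3, let $g$ be an independent Haar element of a group whose orbits on $Y$ are the blocks. Call $x\in A$ exposed if exactly one $y$ has $\xi_y=x$, its block is not loud, and $\xi_{g^{-1}y}=\varnothing$. Each $x$ is exposed with probability at least $1/32$.*

*Proof.* There is exactly one such $y$ with probability $\frac12(1-\frac1{2|Y|})^{|Y|-1}\ge\frac14$. Three further events then have successive conditional probabilities at least $1/2$: the block is not loud, $g^{-1}y\ne y$, and $\xi_{g^{-1}y}=\varnothing$. $\square$

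**Lemma B.4** (From intensities to samples). *Let $\omega_0,\omega_1$ be random finite measures on $\mathcal X$, each of mass at least $n$. Suppose $\omega_0$ is always invariant, and the normalization of $\omega_1$ satisfies $\mathrm H_1$ at separation $\epsilon'$ with probability at least $1/256$. If the mixed Poisson processes of intensities $\omega_i/t$ are within $10^{-3}$ in TV, then $n^*(G,D,\epsilon')\ge cn/t$.*

*Proof.* Majority voting gives a test with both errors at most $10^{-4}$ from $Cn^*$ observations. If $n/t$ exceeds a sufficiently large multiple of $n^*$, each process supplies that many points with conditional probability at least $1-10^{-4}$. Given the intensity and the number of points, the randomly ordered points are i.i.d. from the normalized intensity.

Run the test on them, accepting if there are too few. Its rejection probabilities in the two experiments differ by at least $(1-2\cdot10^{-4})/256-10^{-4}>10^{-3}$, a contradiction. $\square$

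Now suppose $\sup_gD(\mu,g\mu)\ge\epsilon$ and the basic test accepts with probability greater than $1/4$.

**Step 1: Passing to the orbit average.** For all $a,b,z\ge0$,
$$\psi(a,b)\le\lambda^2\max\{\psi(a,z),\psi(b,z)\}.$$
To see this, let $a\ge b$. If $z\le(a+b)/2$, the pair $(a,z)$ retains at least a third of both the absolute and the relative difference of $(a,b)$. Otherwise the pair $(b,z)$ does.

Put $\psi_x=\psi(\mu(x),\mu^G(x))$. Applying the inequality with $z=\mu^G(x)=\mu^G(g^{-1}x)$ gives $\|(\psi_x)\|\ge\epsilon/(2\lambda^3)$.

**Step 2: Choosing disjoint hosts.** Take the classes of Proposition 3.6. Discarded points are fixed by $G$, and fixed points have $\psi_x=0$. Remove all fixed points. Split the $\infty$-class in two, according to whether the orbit has $\mu$-mass above $1/2$.

The *host* of a class $A$ is $Y=GA$, with orbits as blocks.

- On the host of heavy $j$, we have $q_y\in[2^{j-1},2^{j+2})$.
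- On the host of light $j$, orbit sizes lie in $[2^j,2^{j+2})$. Thus $\alpha|O|\le8$ and $\mu(O)\le8/n\le1/2$ for each orbit $O$.

Group the heavy classes by $j\bmod3$ and the light classes by $j\bmod2$. Together with the two $\infty$-classes, this gives seven families, each with disjoint hosts. For one family, the union $A_*$ of its classes satisfies
$$\Psi:=\|(\psi_x\mathbf 1_{x\in A_*})\|\ge\epsilon/(14\lambda^3).$$

**Step 3: Building the hard instance.** Set $t=\Lambda^2L$. On the hosts of this family, independently apply the decoy construction to light classes and the flat construction to the others. To both resulting measures, add mass $n$ spread uniformly on $O_*$, the orbit of an independent draw from $\mu$. Call the sums $\omega_0$ and $\omega_1$.

Then $\omega_0$ is invariant, and both measures have mass at least $n$. Superposing a common independent process cannot increase TV. Proposition 3.7 bounds the squared Hellinger distance by $CL\cdot L^{-2}$, so the TV distance is at most $10^{-3}$ for $C_0$ large.

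The backgrounds or decoys have expected total mass at most $8n$. The planted deviations contribute at most $\frac12\sum u_x\le n$. Hence the total mass satisfies $\mathbb E|\omega_1|\le10n$, and
$$\mathbb P(|\omega_1|>2560n)\le1/256. \tag{11}$$

**Step 4: The asymmetry survives.** Draw $g$ from Haar measure. Call $x\in A_*$ *good* if it is exposed at a point $y$ for which either $y\notin O_*$ or $\mu(Gy)>1/2$. By Lemma B.3, each $x$ is good with probability at least $1/64$.

For good $x$,
$$\omega_1(y)=b+u_x,\qquad \omega_1(g^{-1}y)=b,\qquad\text{with } b\le24q_x.$$
Indeed, the background at $y$ is at most $8q_x$. The added uniform mass is present only if $\mu(Gy)>1/2$, and it is then at most $2q_y$. In that case, either the class is heavy and $q_y\le8q_x$, or it is an $\infty$-class and $x\in Gy$.

Let $\mu'=\omega_1/|\omega_1|$, and assume $|\omega_1|\le2560n$. The absolute and relative differences of $(\mu'(y),\mu'(g^{-1}y))$ are then at least $2^{-12}$ times those of $(\mu(x),\mu^G(x))$. Distinct good points $x$ have distinct points $y$. Symmetry and monotonicity of the norm give
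$$D(\mu',g\mu')\ge\lambda^{-13}\|(\psi_x\mathbf 1_{x\text{ good}})\|.$$

Choose $w\ge0$ in the dual unit ball with $\sum_{A_*}w_x\psi_x=\Psi$. The variable $\sum_{x\text{ good}}w_x\psi_x$ lies in $[0,\Psi]$ and has mean at least $\Psi/64$. It is therefore at least $\Psi/128$ with probability at least $1/128$. By (11),
$$\mathbb P\Big(\sup_gD(\mu',g\mu')\ge\frac{\epsilon}{2000\lambda^{16}}\Big)\ge\frac1{256}.$$

**Step 5: Conclusion.** Lemma B.4 gives $n_*\ge cn/L^5$. Consequently, the basic test has power at least $3/4$ whenever $n\ge Cn_*\log^5(2n_*)$.

The final test takes the majority of $\lceil C\log(1/\delta)\rceil$ independent basic tests. It uses the largest $n$ allowed by $N$, and accepts if no $n\ge16$ is allowed. Each run uses $O(n\log^2n)$ observations and probes. Together with Proposition 3.5, this proves the theorem. $\square$

### B.5. Proof of Theorem 3.4

Choose nested sets $\mathcal N_0\subset\dots\subset\mathcal N_J$, where $\mathcal N_j$ is maximal with pairwise distances above $2^{-j}$. Assign each point of $\mathcal X$ to a nearest point of $\mathcal N_J$, and each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, breaking ties in a fixed order. This gives nested resolutions with radii $h_j=2^{1-j}$, which do not depend on $G$. A level-$j$ center is within $h_j$ of its parent.

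At each level $1\le j\le J$, take the majority of $\lceil C\log(J/\delta)\rceil$ basic tests, with the largest $n$ allowed by $N$. Reject if any level rejects, and accept if no $n\ge16$ is allowed. The Type I and probe bounds follow as before. Assume now that $\sup_gD_\theta(\mu,g\mu)\ge\epsilon$.

**Step 1: Finding a scale.** The triangle inequality gives $D_\theta(\mu,\mu^G)\ge\epsilon/2$. Call a level-$j$ center *mobile* if its orbit has diameter above $4h_j$. The parent of an immobile center is immobile, because its orbit has diameter at most $6h_j\le4h_{j-1}$.

For $f$ with modulus $\theta$, put $\tilde f(x)=f(x)-\int f\,d\sigma_x$. This function has modulus $2\theta$, satisfies $|\tilde f(x)|\le\theta(\operatorname{diam}Gx)$, and has the same integral as $f$ against $\mu-\mu^G$.

Let $f_j$ equal $\tilde f(x)$ on each level-$j$ cell with a mobile center $x$, and zero elsewhere. Then $f_0=0$ and $\|\tilde f-f_j\|_\infty\le6\theta(h_j)$. The difference $f_j-f_{j-1}$ is constant on level-$j$ cells, vanishes on the immobile ones, and is bounded by $18\theta(h_j)$. Thus, for every $J'\le J$,
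$$D_\theta(\mu,\mu^G)\le12\theta(h_{J'})+\frac{18}n\sum_{j=1}^{J'}\theta(h_j)\sum_{x\in\mathcal N_j\text{ mobile}}u_x,$$
where $u_x$ is computed at level $j$.

Let $J'$ be the first index with $\theta(h_{J'})\le\epsilon/48$. It exists by the assumption on $\epsilon$. By concavity, $\theta(h_j)>\epsilon/96$ for $1\le j\le J'$. Some level, with radius $h$, therefore satisfies
$$\eta:=\frac{\epsilon}{96\,\theta(h)}\le1,\qquad \sum_{x\text{ mobile}}u_x\ge\frac{n\eta}J.$$

Suppose the basic test at this level accepts with probability greater than $1/4$, and apply Proposition 3.6. Discarded centers are immobile. Indeed, $B(x,2h)$ and any translate of it both have $\sigma_x$-measure above $1/2$, so they intersect.

Remove the immobile centers from the $\infty$-class. Some non-discarded class $A$ then has $\sum_Au_x\ge cn\eta/(JL)$, and all its centers have orbits of diameter above $2h$.

**Step 2: Constructing blocks.** Among the orbits $Gx$ with $x\in A$, choose a maximal family at mutual distances above $2h$. On each chosen orbit, take a maximal subset with pairwise distances above $2h$. These subsets are the blocks of $Y$, and each has at least two points.

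Every $x\in A$ is within $4h$ of $Y$, and centers are more than $h/2$ apart. Hence $|A|\le\kappa^4|Y|$. We also have
$$\sigma_x(B(x,2h))\le\kappa^3\sigma_x(B(x,h/2)). \tag{12}$$
To see this, cover $B(x,2h)$ by $\kappa^3$ balls of radius $h/4$. Each one that meets $Gx$ lies in a translate of $B(x,h/2)$.

If $A$ is heavy, the disjoint balls $B(y,h)$ with $y\in Y$ each have $n\mu^G$-mass at least $\alpha/8$. Thus $\alpha|Y|\le8n$.

If $A$ is light $j$, then $H\alpha\le n$. A block on $Gx$ has at most $1/\sigma_x(B(x,h/2))$ points. By (12) and item 2 of Proposition 3.6, this is at most $\kappa^32^{j+2}=8\kappa^3/\alpha$.

**Step 3: Hiding the deviations.** Keep the $\min(|A|,|Y|)$ largest numbers $u_x$, and rescale them to sum to $n\eta$. The scaling factor is at most $C_\kappa JL$. Replace $H$ by $\min(H,|Y|)\ge\kappa^{-4}H$. Then (2) holds with $\Lambda'=C_\kappa JL^3$ in place of $\Lambda$.

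Use the decoy construction if $A$ is light and the flat construction otherwise. By Proposition 3.7, we can choose $t=C_\kappa J^2L^6$ so that the TV distance is at most $10^{-3}$. To both measures, add mass $n$ spread uniformly on one fixed block.

Again $\mathbb E|\omega_1|\le10n$, so (11) holds. Let $\mu'$ be the normalization of $\omega_1$, and let $\bar\mu'$ be its block average. Apply Lemma B.3 with the product of the symmetric groups of the blocks. The exposed deviations sum to at least $n\eta/64$ with probability at least $1/64$. Since $\|\mu'-g\mu'\|_1\le2\|\mu'-\bar\mu'\|_1$,
$$\mathbb P\big(\|\mu'-\bar\mu'\|_1\ge c\eta\big)\ge1/256. \tag{13}$$

**Step 4: Returning to $\mathcal X$.** Let $y$ belong to a block of size $m$ on the orbit $O$. Define its *core* as $O_y=O\cap B(y,h/2)$. Distinct cores are more than $h$ apart. The cores on $O$ have equal $\sigma_y$-measure. Their total measure $w_O$ is at least $\kappa^{-3}$, by (12) and the maximality of the block.

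Define a Markov kernel from $Y$ to $\mathcal X$ by
$$\mathcal K(y,\cdot)=m\,\sigma_y|_{O_y}+\sigma_y|_{O\setminus\bigcup_{y'}O_{y'}}.$$
It sends the uniform law on a block to the invariant law on its orbit. Hence $\mathcal K\omega_0$ is invariant and $(\mathcal K\mu')^G=\mathcal K\bar\mu'$. The signed measure $\mathcal K\mu'-\mathcal K\bar\mu'$ is supported on the cores and gives $O_y$ mass $w_O(\mu'(y)-\bar\mu'(y))$.

The function equal to $\frac12\theta(h)\operatorname{sgn}(\mu'(y)-\bar\mu'(y))$ on each $O_y$ has modulus $\theta$. It extends to $\mathcal X$ with the same modulus by McShane's extension theorem for the metric $\theta\circ\rho$. By convexity of $D_\theta$,
$$\sup_gD_\theta(\mathcal K\mu',g\mathcal K\mu')\ge D_\theta(\mathcal K\mu',\mathcal K\bar\mu')\ge\frac{\theta(h)}{2\kappa^3}\|\mu'-\bar\mu'\|_1.$$
By (13), this is at least $c_\kappa\epsilon$ with probability at least $1/256$.

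Applying $\mathcal K$ independently to the points of a Poisson process cannot increase TV. Lemma B.4, applied to $\mathcal K\omega_0$ and $\mathcal K\omega_1$, therefore gives
$$n_*\ge c_\kappa\,n/(J^2L^6).$$
Thus the basic test at the chosen level has power at least $3/4$ whenever $n\ge C_\kappa n_*J^2\log^6(2Jn_*)$. The full test uses $O(JL^2n\log(J/\delta))$ observations and probes, which proves the theorem. $\square$
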